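# Locality-Sensitive Hashing Characterizes Relativizing Separations between Short Random Walks and Independent Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elbaz, Lee, Servedio and Wan used one-way functions to separate learning from the hypercube random walk from learning from independent examples. We ask which correlations admit such a separation. Consider any Markov chain on $\{0,1\}^n$ that preserves the uniform distribution and stays put with negligible probability. Call it *hashable* if the cube can be partitioned into parts of negligible measure that keep a non-negligible fraction of its steps.

If such a partition has polynomial-size circuits, then any one-way function secure against circuits yields a class that is pseudorandom on independent examples but learnable, with polynomial advice, from labelled steps. If the chain is not hashable, we construct an oracle relative to which one-way functions exist and walks of length $O(\log n)$ never help: every class of polynomial-size circuits learnable from them to every inverse-polynomial accuracy is so learnable from independent examples. For walks of any polynomial length we prove a weaker statement, about pseudorandom classes in the random oracle model. For the walk that flips $w$ coordinates per step, the boundary is $w=o(n)$.

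## 1 Introduction

For the simple random walk on the hypercube, one-way functions suffice to show that correlated examples make learning computationally easier [8]. That walk is an extreme case, since consecutive examples differ in a single bit. What happens if they differ in $\sqrt n$ bits, or in one percent of their bits, or if the chain has nothing to do with Hamming distance?

We show that, for relativizing proofs and short walks, the answer is governed by one combinatorial property of the chain.

### 1.1 Background

Aldous and Vazirani [1] introduced learning from a Markov chain, and Bartlett, Fischer and Höffgen [2] began its computational study on the hypercube. Bshouty *et al.* [3] learned DNF formulas in this model. They also showed that their Fourier method works in the *Noise Sensitivity* model, where the learner receives independent pairs, each a uniform point and a noisy copy of it. Cornacchia, Mikulincer and Mossel [5] recently showed that gradient descent can exploit a random walk to learn juntas.

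The separation of Elbaz *et al.* [8] uses a class that is pseudorandom on independent examples and leaks its seeds across edges of the cube. Their learner needs only independent labelled steps.

The closest earlier limitations concern a different object. Garg, Gunn and Wang [9] and Döttling, Müller and Rajasree [7] combined hypercontractivity with the heavy-query method of Impagliazzo and Rudich [14] to rule out black-box binary pseudorandom codes at a constant noise rate. Ghentiyala and Guruswami [10] construct such codes at noise rate $o(1)$. Our Lemma 1 adapts the central idea of [7, 9] to arbitrary chains, and our hash for short steps is the device used in [10]. Limiting learning requires more, because we must turn an arbitrary learner into one that never sees a correlated pair.

### 1.2 Our Results

A *walk* is a sequence $P=(P_n)$ of doubly stochastic matrices on $\{0,1\}^n$. A *step* is a pair $(x,x')$ with $x$ uniform and $x'\sim P_n(x,\cdot)$. Throughout the paper we assume that $\Pr[x=x']$ is negligible.

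**Definition 1.** *Let $\kappa_n(\eta)$ be the maximum of $\Pr[h(x)=h(x')]$ over functions $h$ on $\{0,1\}^n$ whose fibres have measure at most $\eta$. The walk is* hashable *if there is a constant $a$ such that, for every constant $b$, we have $\kappa_n(n^{-b})\ge n^{-a}$ for infinitely many $n$.*

Equivalently, on an infinite set of lengths there are functions $h$ with negligible fibres and $\Pr[h(x)=h(x')]\ge n^{-a}$. We call $h$ a *hash* for $P$. It is an average-case form of a locality-sensitive hash [15].

**Theorem 1.** *Suppose that $P$ has a hash with polynomial-size circuits, and that one-way functions secure against polynomial-size circuits exist. Then, on the lengths where the hash is defined, there is a class of polynomial-size circuits such that:*

1. *a random member is pseudorandom on independent uniform examples;*
2. *the class is learnable from independent labelled steps in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$, with polynomial advice that does not depend on the target.*

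*This holds relative to every oracle.*

Our main result is the converse.

**Theorem 2.** *Suppose that $P$ is not hashable. Every oracle $\mathcal O_0$ extends to an oracle relative to which:*

1. *one-way functions secure against polynomial-size circuits exist;*
2. *every class of polynomial-size oracle circuits that is efficiently learnable from independent labelled walks of length $O(\log n)$ is efficiently learnable from independent uniform examples.*

*Here efficient learning means polynomial time for each inverse-polynomial accuracy and confidence. The statement also holds when both learners have polynomial advice.*

Since a hash can be placed in $\mathcal O_0$, the two theorems give an exact characterization for learners with advice. *A walk is hashable if and only if, given some fixed public function, one-way functions separate its labelled steps from independent examples relative to every oracle.*

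For longer walks we rule out separations of the kind constructed in [8] and in Theorem 1.

**Theorem 3.** *Suppose that $P$ is not hashable. Consider a function family that makes polynomially many queries to a random oracle and has a polynomial-length key independent of the oracle. If it is pseudorandom on independent uniform examples, then it is pseudorandom on polynomially many walks of any polynomial length, and hence not learnable from them. In both statements adversaries have polynomially many queries and unlimited time.*

**Corollary 1.** *Theorem 1 applies to every walk whose steps change $o(n)$ coordinates. Theorems 2 and 3 apply to the walk that flips a uniformly random set of $w$ coordinates, where $\Omega(n)\le w\le n/2$. They also apply to the Noise Sensitivity model at every constant noise rate in $(0,1/2]$.*

Theorem 2 limits proof techniques. It does not say that weak correlations are useless in the unrelativized world. We do not know whether it extends to walks of polynomial length for classes that are not pseudorandom.

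Section 2 gives definitions. Section 3 proves Theorem 1 and Corollary 1, Section 4 proves Theorem 3, and Section 5 proves Theorem 2.

## 2 Preliminaries

### 2.1 Notation

An oracle restricted to a finite set $Z$ of *cells* is a string $R\in\{0,1\}^Z$. A *table* is a set of cells together with values. A *uniform completion* of a table fills all other cells with fair bits. A *query algorithm* has unlimited time and is charged only for the cells it reads and the examples it draws. All asymptotic statements are for large $n$.

### 2.2 Learning Models

A *$k$-walk* $v=(x_1,\dots,x_k)$ starts at a uniform point and follows $P$. Its label is $f(v)=(f(x_1),\dots,f(x_k))$. A uniform point can be *embedded* at any position of a $k$-walk, by running $P$ forward and its transpose backward.

A *predictor* receives training data and a fresh uniform point $x$, and guesses $f(x)$. We write $\mathrm{err}$ for its error probability. A PAC learner with both parameters equal to $\epsilon$ gives a predictor with error at most $2\epsilon$. Conversely, fixing the data and coins of a predictor with error $\epsilon$ gives a PAC learner with both parameters $\sqrt\epsilon$.

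### 2.3 Background from Cryptography

We use two known results.

- One-way functions secure against circuits yield pseudorandom functions $F_r$, secure against circuits, on inputs of any polynomial length. The proof relativizes [11, 13].
- An algorithm with polynomially many queries and polynomially many bits of oracle-dependent advice inverts a random length-preserving function on $n$ bits with probability $2^{-\Omega(n)}$ [6].

By Markov's inequality and the Borel–Cantelli lemma, the second result shows that a random oracle, joined with any fixed oracle, almost surely provides one-way functions secure against circuits.

## 3 A Separation for Hashable Walks

### 3.1 The Concept Class

We use the chain of seeds from [8], with fibres of $h$ in place of hypercube edges. Let $\eta$ be the largest measure of a fibre. Some coordinate $c$ satisfies
$$\rho:=\Pr[h(x)=h(x'),\ x[c]\ne x'[c]]\ge n^{-a-1}/2.$$
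Call such steps *useful*. Put $\ell=\lfloor\frac14\log(1/\eta)\rfloor$, so that $2^{-\ell}$ is negligible. Let $n'$ be the largest power of two not exceeding $n$.

Apply a pairwise independent function to $h(x)$ to obtain a string in $\{0,1\}^{\ell-1}$ and an *index* in $[n']$. The *level* of $x$ is the position of the first 1 in the string, or $\ell$ if there is none. Level $j$ has probability $\pi_j=2^{-\min(j,\ell-1)}$.

**Fact 1.** *The pairwise independent function can be fixed so that, for all $j$ and $i$, level $j$ has measure at most $2\pi_j$, and useful steps of level $j$ and index $i$ have probability at least $\rho\pi_j/(2n')$.*

*Proof.* Each quantity is a sum of pairwise independent indicators, one per fibre. Their weights are at most $\eta$ and sum to at most 1, so the variance is at most $\eta$. Each mean is at least $\eta^{1/4}/\mathrm{poly}(n)$. Apply Chebyshev's inequality and a union bound. ∎

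A concept has seeds $r_1,\dots,r_\ell\in\{0,1\}^{n'}$. On an input of level $j$ and index $i$ its value is
$$f(x)=\begin{cases}(x[c]\cdot r_j[i])\oplus F_{r_{j+1}}(h(x))&\text{if } j<\ell,\\ x[c]\cdot r_\ell[i]&\text{if } j=\ell.\end{cases}$$

### 3.2 Proof of Theorem 1

*Learning.* The advice consists of $h,c,\ell$ and the pairwise independent function. The two labels of a useful step of level $j$ and index $i$ sum to $r_j[i]$ modulo 2. Let $j_0=\min(\ell,\lceil\log(1/\epsilon)\rceil+2)$. By Fact 1, $O(2^{j_0}n^{a+2}\log(n/\delta))$ steps reveal $r_1,\dots,r_{j_0}$ with probability $1-\delta$. If $j_0=\ell$ this determines $f$. Otherwise it determines $f$ on all levels below $j_0$, and the other levels have measure at most $2^{2-j_0}\le\epsilon$.

*Pseudorandomness.* Take $m=\mathrm{poly}(n)$ independent examples. In hybrid $j$, replace the labels at levels $j,\dots,\ell$ by fair bits. Hybrid $\ell$ is within $2m\pi_\ell$ of the real distribution. In hybrid $j+1$, the seed $r_{j+1}$ is used only as the key of $F$ at level $j$, so we may replace $F_{r_{j+1}}$ by a random function. The examples lie in distinct fibres except with probability $m^2\eta$, so the result is negligibly far from hybrid $j$. In hybrid 1 all labels are fair bits. ∎

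### 3.3 Proof of Corollary 1

Suppose that steps change at most $w=o(n)$ coordinates, and let $d=\lfloor\min(n/2,(n/w)\ln n)\rfloor$. A random set of $d$ coordinates avoids the changed ones with probability at least $(1-2w/n)^d\ge n^{-4}$. Since $d=\omega(\log n)$, projection onto the best such set is a hash.

If each coordinate flips independently with probability $p\le1/2$, the small-set expansion theorem [16, Chapter 9] gives $\Pr[x,x'\in X]\le\Pr[x\in X]^{1/(1-p)}$ for every set $X$. Summing over fibres gives $\kappa_n(\eta)\le\eta^p$. For $p=w/n$, exactly $w$ coordinates flip with probability at least $1/(n+1)$. Hence the walk that flips exactly $w$ coordinates has $\kappa_n(\eta)\le(n+1)\eta^{w/n}$. ∎

## 4 A Partial Collapse

From now on $P$ is not hashable. Let $t\ge n$ be polynomial in $n$, with $\log|Z|\le t$. The target is $f=C_s^R$, where $s$ has at most $t$ bits and $C_s$ is a deterministic query algorithm reading at most $t$ cells. Let $\tau(x)$ be the set of cells read on $x$, and put $\tau(v)=\bigcup_j\tau(x_j)$. The degrees of the polynomials below may depend on $P$ and on the degree of $t$.

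### 4.1 Light Cells

Given $R$ and $s$, a cell $z$ is *light* if $X_z=\{x:z\in\tau(x)\}$ has measure at most $\eta$, where $\eta\ge2^{-n}$. Otherwise it is *heavy*.

**Lemma 1.** *Fix $R$ and $s$. Let $(x,x')$ be a step and $Y$ a random set of cells, with $x'\sim P(x,\cdot)$ given $(x,Y)$. For $0<\gamma\le1$, the probability that $\tau(x')$ contains a light cell of $Y$ is at most*
$$\gamma\,\mathbb E|Y|+(2t/\gamma)^2\kappa_n(2\eta/\gamma).$$

*Proof.* For light $z$, let $N_z=\{x:P(x,X_z)\ge\gamma\}$. This set has measure at most $\eta/\gamma$. The cells $z\in Y$ with $x\notin N_z$ contribute at most $\gamma\,\mathbb E|Y|$.

Every point lies in at most $t$ sets $X_z$ and at most $t/\gamma$ sets $N_z$. Let each point independently hash to a uniformly chosen light $z$ for which it lies in $X_z\cup N_z$. A point with no such $z$ gets its own fibre. All fibres have measure at most $2\eta/\gamma$. If $x\in N_z$ and $x'\in X_z$ for some light $z$, the two points collide with probability at least $(\gamma/2t)^2$. This gives the second term. ∎

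If $\mathbb E|Y|$ is polynomial, we can make this bound any inverse polynomial by choosing first $\gamma$ and then $\eta$ inverse polynomial. This is our only use of the assumption on $P$.

The *heavy table* $H$ is the table read by $C_s^R$ on $\lceil n/\eta\rceil$ fresh uniform inputs. There are at most $t/\eta$ heavy cells, so $H$ contains them all except with probability $(t/\eta)e^{-n}$. A *model* is any pair $W=(s',H')$ of a key and a table of at most $t\lceil n/\eta\rceil$ cells. There are $2^{\mathrm{poly}(n)}$ models, and the *true model* is $W^*=(s,H)$. When $H'$ conflicts with a table that was actually read, the latter takes priority.

### 4.2 Proof of Theorem 3

Let $v=(x_1,\dots,x_k)$ list the points of all the walks, and let $A$ be an adversary making at most $t$ queries. Fix polynomials $J$ and $1/\eta$. Run $A^R$ on $v$ with fresh fair labels a number of times chosen uniformly from $\{0,\dots,J-1\}$, and let $V$ be the table read. Each cell is read for the first time at most once. Hence, for each $j$,
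$$\Pr[\text{one more such run reads a cell of }\tau(x_j)\setminus V]\le t/J.\tag{1}$$

Given $s,v,H,V$ and the coins used, $R$ is a uniform completion of $H\cup V$. For a model $W=(s',H')$, let $p_j^W$ be the probability that $C_{s'}(x_j)=1$ under a uniform completion of $H'\cup V$. Write $p_j=p_j^{W^*}$.

We claim that $\zeta=\max_j\mathbb E|p_j-\frac12|$ is negligible. Otherwise, infinitely often, some $j$ has $\mathbb E(p_j-\frac12)^2\ge\alpha=1/\mathrm{poly}(n)$. An adversary with independent examples embeds each one at position $j$ and reads $V$. It accepts if, for some $W$, the average of $(\text{label}-\frac12)(p_j^W-\frac12)$ is at least $\alpha/4$.

With fair labels and polynomially many examples, Hoeffding's inequality and a union bound make acceptance exponentially unlikely. With true labels the expected score of $W^*$ is at least $\alpha$. Its expected score given $(R,s,H)$ is therefore at least $\alpha/2$ with probability at least $\alpha$. This contradicts pseudorandomness on independent examples, and proves the claim.

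Now consider an ideal experiment in which $A$ and the $k$ evaluations of $C_s$ each get an independent completion of $H\cup V$. It can be coupled with the real experiment until two of these computations read a common cell outside $H\cup V$.

- For two evaluations of $C_s$, use Lemma 1 with $Y=\bigcup_{i<j}\tau(x_i)$. If $x_j$ starts a new walk, use the bound $kt\eta$ instead. A suitable $\eta$ makes the total probability any inverse polynomial.
- For $A$ and the evaluation at $x_j$, work in the ideal experiment. Replacing the other labels by fair bits changes the probability by at most $k\zeta$. Replacing label $j$ by a fair bit reduces it by a factor of at most 2. The resulting probability is the same as when these two computations share $R$, so (1) applies. The total over $j$ is at most $k(k\zeta+2t/J)$.

Finally, the view of $A$ in the ideal experiment is within $k\zeta$ of its view with fair labels. Since $J$ and $1/\eta$ are arbitrary polynomials, the advantage of $A$ is negligible. ∎

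## 5 A Full Collapse for Short Walks

### 5.1 A First Attempt

For a general class, one might fit a model to independent examples, label walks with it, and run the given learner. Two things go wrong. The learner may decode addresses from the labels and read the cells that produced them. Also, a model with $1/\eta$ fitted entries can be correlated with cells just below the threshold $\eta$. Lowering the threshold enlarges the model and repeats the problem.

We avoid this circle by using large models only to estimate statistics, and then discarding them. The estimates select a number of bits that is fixed in advance. Everything else the simulator retains comes from its own coins and queries.

### 5.2 Oracles with Advice

We need an entropy version of presampling [4, 18]. Its potential is related to the deficiency arguments in lifting theorems [12].

Let $R$ have any distribution. A *state* is a random variable $I$ together with a table $\Pi$ that is determined by $I$ and agrees with $R$. Its *deficiency* is
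$$d(I)=\mathbb E[\,|Z|-|\Pi|\,]-\mathbf H(R\mid I)\ge0,$$
where $\mathbf H$ is Shannon entropy. An *extension* is a table $B$ of new cells, read by a deterministic query algorithm that may depend on $I$. The state $I+B$ is $(I,B)$ with table $\Pi\cup B$. For $\delta>0$ put
$$\Psi(I)=\min_B\big(d(I+B)+\delta\,\mathbb E|B|\big),$$
and call a minimizer the *closure* of $I$.

**Lemma 2.** *Let $B$ be the closure of $I$.*

*(a) $\delta\,\mathbb E|B|\le\Psi(I)\le d(I)$.*

*(b) Suppose an algorithm receives $(I,B)$ and fresh coins, and makes $q$ queries. Replacing $R$ by a uniform completion of $\Pi\cup B$ changes the joint distribution of its input, coins and transcript by at most $\sqrt{\delta q}$ in total variation.*

*(c) Appending a variable $a$ to $I$ increases $d$ and $\Psi$ by at most $\mathbf H(a\mid I)$. Appending fresh coins increases neither.*

*(d) Suppose an algorithm receives $I$ and fresh coins, and reads a table $Q$ of new cells. Appending the coins and $Q$ does not increase $d$, and decreases $\Psi$ by at least $\delta\,\mathbb E|Q\cap B|$.*

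*Proof.* For any extension $Q$, the chain rule gives
$$d(I)-d(I+Q)=\mathbb E|Q|-\mathbf H(Q\mid I).$$
The right side is the expected relative entropy of the transcript with respect to its distribution under a uniform completion. In particular it is nonnegative.

Part (a) follows from $d\ge0$ and the empty extension. For (b), fix the coins. Minimality of $B$ gives $d(I+B)-d(I+B+Q)\le\delta q$, and Pinsker's inequality applies. For (c), conditioning on $a$ lowers entropy by at most $\mathbf H(a\mid I)$, conditioning on fresh coins does not lower it, and $B$ is still an extension.

For (d), run the algorithm for $B$ after reading $Q$. It reads only $B\setminus Q$ anew. The state it reaches is also obtained from $I+B$ by adding coins and an extension, so its deficiency is at most $d(I+B)$. ∎

For the next three subsections, $(R,s)$ has any joint distribution with $d(s)=|Z|-\mathbf H(R\mid s)\le t$. Our algorithms do not depend on this distribution.

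### 5.3 Independent Examples Can Estimate Statistics of Walks

**Lemma 3.** *Let $k,\beta,1/\xi$ be polynomial. For each $\sigma\in\{0,1\}^\beta$, fix a deterministic algorithm that reads a table $V(v)$ of at most $\beta$ cells on an unlabelled $k$-walk $v$. Fix also at most $2^\beta$ functions $\phi_\theta$ with values in $[-1,1]$. There is a query algorithm, with polynomially many queries and uniform examples, that on input $\sigma$ estimates every*
$$M_\theta=\mathbb E_v\,\phi_\theta(v,f(v),V(v))$$
*within $\xi$. It succeeds with probability $1-\xi$ over all the randomness, including $(R,s)$, even if $\sigma$ depends arbitrarily on $(R,s)$.*

*Proof.* For a prefix $\pi=(x_1,\dots,x_i)$ and $b\in\{0,1\}^i$, let $M_\theta(\pi,b)$ be the mean of $\phi_\theta$ over continuations $v$ of $\pi$, using labels $b$ on the prefix and true labels afterwards. For a model $W=(s',H')$, define $M^W_\theta(\pi,b)$ in the same way, but compute the later labels by $C_{s'}$ from a uniform completion of $H'\cup V(v)$.

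*The true model is accurate.* We claim that for $1\le i\le k$ and a random prefix $\pi$,
$$\mathbb E\max_{\theta,b}\big|M_\theta(\pi,b)-M_\theta^{W^*}(\pi,b)\big|\tag{2}$$
can be made any inverse polynomial by the choice of $\eta$.

Start from the state $s$. Append $\pi$, the inputs that generate $H$, and the table $H$. Then append $\sigma$, the maximizing $(\theta,b)$, and the sign of the difference. By Lemma 2 the deficiency is at most $d_0=t+2\beta+k+1$, *whatever $\eta$ is*. So the closure satisfies $\mathbb E|B|\le d_0/\delta$.

Draw a continuation, read $V(v)$, and compute the true later labels. This takes at most $\beta+kt$ queries. Suppose that $R$ is a uniform completion of $H\cup B$. Resampling the cells of $B\setminus V(v)$ then gives a uniform completion of $H\cup V(v)$. Thus the true labels can be coupled with those of $W^*$ unless some $\tau(x_j)$ with $j>i$ meets $B$. By Lemma 2(b), the quantity (2) is at most
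$$O\Big(\sqrt{\delta(\beta+kt)}\Big)+2\sum_{j>i}\Pr[\tau(x_j)\cap B\ne\emptyset].$$
The table $B$ is disjoint from $H$, so its cells are light except with negligible probability. Apply Lemma 1 with $Y=B$, conditionally on $(R,s)$. Choosing $\delta,\gamma,\eta$ in this order proves the claim.

*The algorithm.* Let $\zeta=\xi/(7k)$, and let $M$ be a sufficiently large polynomial. Split $(k+1)M$ indices at random into groups $1,\dots,k+1$ of size $M$, and generate one walk per index. For a walk in group $i\le k$, embed a fresh labelled example at position $i$. The walks are independent of each other and of the grouping, and we know label $i$ of each walk in group $i$.

For each prefix of each walk, draw polynomially many fresh continuations and read $V$ on them. By Hoeffding's inequality this gives estimates $\widehat M^W_\theta(\pi,b)$ that are within $\zeta$ for all $W,\theta,b$ simultaneously.

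Let $\mathcal U_i$ be the union of groups $i,\dots,k+1$. At stage $i=1,\dots,k$, the walks in $\mathcal U_i$ already have assigned labels $b_{<i}$. Give group $i$ its true labels $b_i$. Assign labels $b_i$ to $\mathcal U_{i+1}$ so that, for all $W$ and $\theta$, the averages of $\widehat M^W_\theta(x_{\le i},b_{\le i})$ over group $i$ and over $\mathcal U_{i+1}$ differ by at most $\zeta$. Take the lexicographically first such assignment, or all zeros if there is none. This stage uses neither the later positions of the walks nor the division of $\mathcal U_{i+1}$ into groups.

Finally, output the average of each $\phi_\theta$ over group $k+1$.

*Analysis.* Let $a_i$ be the average of $M_\theta(x_{\le i},b_{\le i})$ over $\mathcal U_{i+1}$. Then $a_0=M_\theta$, and $a_k$ is the output. With probability $1-\xi$, the estimates $\widehat M$ are accurate and the following hold for all $i,\theta,W$.

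1. With true labels at position $i$, the average of $M_\theta(x_{\le i},b_{\le i})$ over $\mathcal U_i$ is within $\zeta$ of $a_{i-1}$. Indeed, given $(R,s,\sigma)$ and the data of earlier stages, the points $x_i$ are independent steps.
2. With true labels at position $i$, the averages of $\widehat M^W_\theta$ over $\mathcal U_i$, over group $i$ and over $\mathcal U_{i+1}$ are within $\zeta$ of each other. Indeed, group $i$ is still a uniformly random $M$-subset of $\mathcal U_i$, so Hoeffding's inequality without replacement applies. In particular the required assignment exists.
3. The averages of $\max_{\theta,b}|M_\theta(\pi,b)-\widehat M^{W^*}_\theta(\pi,b)|$ over the length-$i$ prefixes in $\mathcal U_i$ and in $\mathcal U_{i+1}$ are at most $2\zeta$. This follows from (2) and Markov's inequality.

Together with the rule for the assignment, these give $|a_i-a_{i-1}|\le7\zeta$. Sum over $i$. ∎

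### 5.4 The Simulator

In Lemma 3 the cells that are read cannot depend on the labels. We now remove this restriction for short walks.

**Lemma 4.** *Let $2^k\le t$ and $m\le t$. Let $A$ be a predictor that uses $m-1$ labelled $k$-walks, at most $t$ coins and at most $t$ queries. There is a predictor $U$, with polynomially many queries and uniform examples, such that*
$$\mathrm{err}(U)\le2\,\mathrm{err}(A)+O(1/t).$$

Regard the test point as the start of an $m$-th walk, whose labels $A$ ignores. The simulator maintains three objects:

- a table $\Pi$, initially empty;
- an algorithm that reads a table $V(v)$ on any unlabelled walk, initially reading nothing;
- a distribution $G(\cdot\mid v)$ on $\{0,1\}^k$, determined by $v$ and $V(v)$, initially uniform.

Put
$$\epsilon=1/t,\quad\lambda=\epsilon/m,\quad K=2^k/\lambda^2,\quad\alpha=\lambda/K,\quad J=(mkt/\epsilon)^2,\quad D=Jm2^kt.$$
The algorithm $V$ is only ever extended, and never reads more than $D$ cells.

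A *record* is a triple $w=(v,b,T)$, where $b\in\{0,1\}^k$ and $T$ is a possible output of $V$ on $v$. Given $R$ and $s$, draw a random $v$ and take $T=V(v)$. The record has distribution $\mu$ if $b=f(v)$, distribution $G$ if $b\sim G(\cdot\mid v)$, and distribution $\nu$ if $b$ is uniform with probability $\lambda$ and drawn from $G(\cdot\mid v)$ otherwise.

To *emulate* $A$ on $m$ records, run it on their walks and labels. Answer its queries from $\Pi$ and the records' tables, in a fixed order of priority, and from a uniform completion elsewhere. Emulation does not read $R$.

Let $g_z(w_1,\dots,w_m)$ be the probability that the emulation asks for cell $z$. Let $g_*(w_1,\dots,w_m)$ be the probability that it outputs the first label of $w_m$. Write $g^{i,w}$ for $g$ with its $i$-th argument overridden by the record $w$. Let $\mathcal G$ consist of all $g_z$, $g_*$, $g_z^{i,w}$ and $g_*^{i,w}$.

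**Calibration.** Let $p$ be an inverse polynomial, chosen below. Draw a list $\Lambda$ of independent records from $\nu$. For $g\in\mathcal G$ define
$$u_i(w_1,\dots,w_i)=p+\mathbb E_{w_{i+1},\dots,w_m\sim\Lambda}\ g(w_1,\dots,w_m),$$
where the later records are independent uniform draws from the list. Each choice of $(g,i,w_{<i})$ gives a ratio and a *test*,
$$r(w)=\frac{u_i(w_{<i},w)}{u_{i-1}(w_{<i})},\qquad\psi(w)=\min\Big(1,\frac{\sqrt{r(w)}}K\Big).$$
A test is named by $\beta_0=O(m(kn+D)+t)$ bits, independently of $p$, $|\Lambda|$ and $|\Pi|$.

Use Lemma 3 to estimate $\Delta(\psi)=\mathbb E_\mu\psi-\mathbb E_G\psi$ within $\alpha$ for all tests. Here $\sigma$ describes $\Lambda$ and the retained history of the simulator. The function to estimate is $\psi(v,b,T)$ minus its mean over $b\sim G(\cdot\mid v)$. Discard the examples and cells used inside Lemma 3.

If every estimate is at most $2\alpha$, discard $\Lambda$ and finish. Otherwise choose a test whose estimate exceeds $2\alpha$ and, as in the boosting proof of regularity [17], *update*
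$$G(b\mid v)\ \propto\ G(b\mid v)\exp\big(\alpha\,\psi(v,b,V(v))\big).$$
Then retain $\Lambda$, add its tables to $\Pi$, and repeat with a fresh list. We allow at most $\lceil2k/\alpha^2\rceil$ updates in the whole execution.

The names and times of all updates can therefore be written in $O(k(\beta_0+n)/\alpha^2)$ bits, since a polynomial number of rounds is less than $2^n$. Let $S$ be this bound plus $t$. Only now do we choose
$$q=m(D+kt)+t,\qquad\delta=\epsilon^2/q,\qquad N=\lceil(S/(\delta\epsilon))^2\rceil\ge J,\qquad p=1/N.$$

**Exploration.** There are two kinds.

- *Global exploration.* Draw $m$ records from $\nu$ and emulate $A$. Add to $\Pi$ the records' tables and the true values of all cells that were asked for.
- *Local exploration.* Draw and retain $m$ records from $\nu$ and coins for one emulation. Extend $V$ as follows. On input $v$, first read the old $V(v)$. Then, for every $i\le m$ and $b\in\{0,1\}^k$, run the retained emulation, with the present $\Pi$, after replacing record $i$ by $(v,b,V(v))$. Read every cell asked for. This adds at most $m2^kt$ cells. Having defined the new $V$, add the retained records' tables to $\Pi$.

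**The predictor $U$.** The number of phases is uniform in $[J]$, and each phase has an independent uniform number of rounds in $[N]$. Each round starts with a calibration. This is followed by a local exploration in the last round of a phase, and by a global exploration in every other round. Training stops immediately after the calibration in the last round of the last phase.

To predict $f(x)$, extend $x$ to a walk $v$ and draw $m-1$ records from $\nu$. Emulate $A$ with last record $(v,0^k,V(v))$. All costs and retained descriptions are polynomial.

### 5.5 The Simulator Learns

Call an execution *good* if all estimates from Lemma 3 are accurate and every list is representative. A list is *representative* if $|\mathbb E_\nu g-\mathbb E_\Lambda g|\le\lambda p$ for every $g\in\mathcal G$ and every fixing of all but one argument. With polynomial lists and sufficiently small $\xi$, the execution is good with probability at least $1-\epsilon$.

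The next lemma says that the simulated records produce even very rare events with polynomially related probability. The number of updates does not depend on how rare they are.

**Lemma 5.** *At the end of a good execution, every $g\in\mathcal G$ satisfies*
$$\mathbb E_{\mu^m}g\le e^{7\epsilon}\sqrt{\mathbb E_{\nu^m}g+2p}.$$

*Proof.* The nonnegative quantity $\mathbb E_v\ln(1/G(f(v)\mid v))$ starts at $k\ln2$. By Hoeffding's lemma, an update lowers it by at least $\alpha\Delta(\psi)-\alpha^2/8\ge7\alpha^2/8$. So the limit on updates is never reached, and at the end $\Delta(\psi)\le3\alpha$ for every test.

Fix $(g,i,w_{<i})$. We have $\mathbb E_\Lambda r=1$ and $u_{i-1}\ge p$, so $\mathbb E_\nu r\le1+\lambda$. Pointwise, $G\le\nu/(1-\lambda)$ and $\mu\le2^k\nu/\lambda$. Since $\sqrt r\le K\psi+r/K$ and $K\psi\le\sqrt r$,
$$\mathbb E_\mu\sqrt r\le\mathbb E_G\sqrt r+3K\alpha+\frac{\mathbb E_\mu r}K\le\sqrt{\frac{1+\lambda}{1-\lambda}}+3\lambda+2\lambda\le1+7\lambda.$$
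Applying this for $i=m,\dots,1$ gives $\mathbb E_{\mu^m}\sqrt{u_m}\le e^{7\epsilon}\sqrt{u_0}$. Finally $g\le\sqrt{u_m}$, and replacing $\Lambda$ by $\nu$ one argument at a time gives $u_0\le\mathbb E_{\nu^m}g+2p$. ∎

*Proof of Lemma 4.* Condition on the schedule of phases. Let the state $I$ consist of $s$, the coins for lists and explorations, the names and times of updates, and the table $\Pi$. It determines $V$ and $G$.

A calibration first appends fresh coins, then the names of its updates, and then the tables of its retained lists, which at that point form an extension. An exploration appends fresh coins and an extension. The examples affect $I$ only through the updates. By Lemma 2 and the chain rule, the initial value of $\Psi$ plus all its increases is at most $S$.

*Exploration exhausts itself.* Let $B$ be the closure of the final state, so that $\mathbb E|B|\le S/\delta$. A global exploration reads each cell $z$ of the current closure with probability at least $\mathbb E_{\nu^m}g_z$. Imagine continuing a phase for $N$ global explorations, and sum the decreases given by Lemma 2(d). Since the stopping round is uniform,
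$$\mathbb E\sum_{z\in B}\mathbb E_{\nu^m}g_z\le\frac S{\delta N}.\tag{3}$$

A local exploration tries every label, including $f(v)$. For the true record $w=(v,f(v),V(v))$, it therefore adds a new cell $z$ to $V(v)$ with probability at least $\mathbb E_{\nu^m}g_z^{i,w}$. The quantity $\mathbb E_v|\tau(v)\cap V(v)|$ never decreases and is at most $kt$. Since the stopping phase is uniform, for each $i$,
$$\mathbb E\ \mathbb E_{w\sim\mu}\sum_{z\in\tau(v)\setminus V(v)}\mathbb E_{\nu^m}g_z^{i,w}\le\frac{kt}J.\tag{4}$$

*Emulation is faithful on true records.* After training, draw $m$ fresh records from $\mu$, with walks $v_1,\dots,v_m$, and emulate $A$. Say that a *hit* occurs if it asks for a cell of $B$ or of some $\tau(v_i)\setminus V(v_i)$. Given $R$ and the training, a hit has probability at most
$$\sum_{z\in B}\mathbb E_{\mu^m}g_z+\sum_{i=1}^m\mathbb E_{w\sim\mu}\sum_{z\in\tau(v)\setminus V(v)}\mathbb E_{\mu^m}g_z^{i,w}.$$
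On good executions apply Lemma 5 to each term, using $e^{7\epsilon}\le2$. By Cauchy–Schwarz, (3) and (4),
$$\Pr[\text{hit}]\le\epsilon+\frac{2S}\delta\sqrt{\frac1N+2p}+2mkt\sqrt{\frac1J+2p}=O(\epsilon).$$

Generating these records and running $A$ takes at most $q$ queries. If $R$ is a uniform completion of $\Pi\cup B$, the real and emulated runs can be coupled until a hit. Indeed, every other cell asked for is either answered correctly from a table or is a fresh fair bit in both runs. Lemma 2(b) transfers this comparison to the true $R$ at a cost of $O(\sqrt{\delta q})=O(\epsilon)$. Hence
$$\mathbb E\,\mathbb E_{\mu^m}g_*\ge1-\mathrm{err}(A)-O(\epsilon).$$

*Replacing the training records.* The success probability of $U$ is $\mathbb E\,\mathbb E_{w\sim\mu}\mathbb E_{\nu^m}g_*^{m,w}$. Lemma 5 for $g_*^{m,w}$ and Jensen's inequality give
$$1-\mathrm{err}(A)-O(\epsilon)\le e^{7\epsilon}\sqrt{1-\mathrm{err}(U)+2p}.$$
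It follows that $\mathrm{err}(U)\le2\,\mathrm{err}(A)+O(\epsilon)$. ∎

### 5.6 Proof of Theorem 2

It remains to make $U$ efficient and to fix $R$. We define an oracle $\mathcal O_1$, independent of $R$, by recursion on query length. On a query $0y$ it returns $\mathcal O_0(y)$.

A query beginning with 1 specifies $n$, an exponent $c$, a length $k\le\log t_0$ where $t_0=n^c$, and an oracle circuit $A$ described by $t_0$ bits. It is padded to length greater than $t_0$. Circuits with $t_0$-bit descriptions query only strings of length at most $t_0$, on which $\mathcal O_1$ is already defined. Thus $A$, and the circuits $C_s$ described by all $s\in\{0,1\}^{t_0}$, are query algorithms for $R$.

Let $U$ be the predictor of Lemma 4 for these algorithms, with $t=4t_0$. The rest of the query gives coins and a partial transcript of $U$, and $\mathcal O_1$ returns a requested bit of its next move. Polynomially many fair coins implement the random choices of $U$ with exponentially small error. So $U$ runs in polynomial time relative to $(\mathcal O_1,R)$.

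Fix $c,n,k,A$. Call $R$ *bad* if some $s$ violates the inequality of Lemma 4, with both errors computed for that fixed pair $(R,s)$. Suppose that at least a $2^{-3t_0}$ fraction of oracles were bad. Choose a uniform bad $R$ and a violating $s$. This distribution has $d(s)\le3t_0+t_0=t$ and violates the inequality on average, contradicting Lemma 4.

Now take a union bound over $A$ and $k$, and sum over $n$. For almost every $R$ and every $c$, the inequality holds for all $A,k,s$ at all large $n$. By Section 2.3, almost every $R$ also provides one-way functions relative to $(\mathcal O_1,R)$. Fix an $R$ with both properties.

Let a class be efficiently learnable from walks of length $O(\log n)$, and let $\epsilon'$ be any inverse polynomial. The learner, with its advice if it has any, gives polynomial-size predictors $A$ of error at most $\epsilon'$ on every concept. Choose $c$ large enough to accommodate $A$, the concepts, $2^k$ and $1/\epsilon'$. Then $U$ has error $O(\epsilon')$ on every concept and uses only independent uniform examples. By Section 2.2, the class is efficiently learnable from such examples. ∎
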